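# Limits of Policy Learning from Multiple Experts: Coverage and a Gap Do Not Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

How many episodes does it take to learn the best stitching of $K$ experts? Snyder, Qian, and Wei (2026) prove that Stitch-Imitate-Optimize converges when it is given exact advantages, deterministic experts, an action gap, and a bound $C$ on the occupancy ratio between any two policies. Their rate is polynomial in $C$. We show that no such guarantee holds for learning from episodes with a policy class in a large state space. We keep their assumptions on the problem, fix the gap at an absolute constant, and let the optimal policy be a stitching that belongs to the class. For all large $C$ and integer horizons $H\ge\exp(C^{1/3})$, every learner still needs $(KH)^{\exp(\Omega(C^{1/3}))}$ episodes in the worst case to reach constant accuracy, on a class whose size is polynomial in this number. With $C=O(\log^3H)$, the bound becomes $K^{\Omega(H/\log^2H)}$. An upper bound with leading factor $(KH)^{\exp(O(C))}$ shows that the doubly exponential form is correct, up to the power of $C$.

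## 1 Introduction

A learner with several imperfect experts can try to follow the right one at each state. Earlier methods compete with the best expert value or with greedy switching between experts (Cheng et al., 2020; Hussing et al., 2024). Stitch-Imitate-Optimize (SIO) of Snyder et al. (2026) aims for the best statewise stitching. Its analysis uses exact advantages and exact updates at every state, and leaves sample complexity open.

The assumptions of that analysis make a positive answer look plausible. The concentrability condition is unusually strong: from any starting point, any two policies visit each state equally often up to a factor $C$. Every policy therefore explores. The gap condition makes every wrong action costly. Together they exclude the usual combination locks, in which one mistake cuts off the good states and later actions are irrelevant.

We ask whether these conditions allow a polynomial guarantee once the learner must use episodes and generalize through a policy class. They do not. We build MDPs in which every wrong action costs a constant, yet under random play the outcome is uncorrelated with every set of fewer than $D$ decisions. The concentrability coefficient is only $O(\log^3D)$.

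Our contributions are:

- We prove a lower bound for all adaptive learners under this two-sided concentrability condition, a constant gap, and a class that contains an optimal stitching (Theorem 1). It rules out every bound that is polynomial in $K$, $H$, $\log|\Pi|$, the inverse accuracy, and the parameters of the SIO guarantee, and is independent of the number of states. To our knowledge, no earlier lower bound for realizable policy classes holds under both conditions.
- We show that the degree in the horizon must grow at least as $\exp(\Omega(C^{1/3}))$ (Corollary 1). As a complement, degree $\exp(O(C))$ is attainable under the same assumptions (Theorem 2).

## 2 Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\mathrm i=\sqrt{-1}$. Logarithms are natural.

**Environment.** We consider finite discounted MDPs with rewards in $[0,1]$, initial distribution $d_0$, discount $\gamma\in(0,1)$, and horizon $H=1/(1-\gamma)$. The functions $V^\pi,Q^\pi,A^\pi$ are unnormalized. The return $J(\pi)=(1-\gamma)\mathbb E_{d_0}[V^\pi]$ lies in $[0,1]$. Let $d^\pi_\varrho$ be the normalized discounted state occupancy from $\varrho$, and let $d^\pi=d^\pi_{d_0}$. Let $\mu^\star$ be a deterministic optimal policy, and let $L=\max_{\pi,s,a}|A^\pi(s,a)|$ over stationary $\pi$. We use the performance difference lemma, $J(\pi)-J(\pi')=\mathbb E_{s\sim d^\pi,a\sim\pi}[A^{\pi'}(s,a)]$.

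**Experts.** There are $K\ge2$ deterministic experts $\pi^{(1)},\dots,\pi^{(K)}$. A *stitching* is a deterministic policy that takes some expert's action at every state.

### 2.1 The Guarantee for SIO

Theorem 2 of Snyder et al. (2026) uses the following two conditions.

**Assumption 1 (Gap).** $V^\star(s)-Q^\star(s,a)\ge\Delta_{\min}$ for every $s$ and every $a\ne\mu^\star(s)$.

**Assumption 2 (Concentrability).** $d^{\nu_1}_\varrho(s)\le C\,d^{\nu_2}_\varrho(s)$ for every $\varrho$, every $s$, and all policies $\nu_1,\nu_2$, which may depend on the history.

Their bound is smallest when $\mu^\star$ is a stitching. With tuned parameters, it then gives average suboptimality $\epsilon$ after $\mathrm{poly}(C,L,1/\Delta_{\min},\log(K|\mathcal A|),1/\epsilon)$ exact iterations.

### 2.2 Learning from Episodes

Our learner is given a finite class $\Pi$ of deterministic policies. In each episode it starts from $d_0$, chooses actions adaptively for as long as it likes, and observes states and rewards. It may query every expert at every visited state. It finally outputs a stationary policy $\hat\pi$, which need not belong to $\Pi$. We consider the favorable case.

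**Assumption 3 (Realizable stitching).** The policy $\mu^\star$ is a stitching and belongs to $\Pi$.

## 3 Proposed Construction: A Timer and a Rotor

We first build a machine that reads bits $b_1,b_2,\dots$, halts at a random time $T$, and outputs $Y\in\{0,1\}$. In the MDP, $b_t$ records whether the $t$-th action was correct.

**Parameters.** Fix integers $K,D\ge2$ and set

$$p=\frac1K,\qquad \Lambda=128,\qquad \kappa=2^{-21},\qquad m=\lceil c_2\log D\rceil,\qquad w=\frac{26}m,\qquad X=\frac Dw .$$

The absolute constant $c_2$ is large enough that

$$w\,(2+\log(1+X))\le\tfrac18,\qquad X\ge2\Lambda. \tag{1}$$

Let $H\ge Dm^2$ be an integer and put $\rho=\Lambda/H$. Then $\rho\le\frac12$ and $\gamma\ge\frac12$.

**Modes and exits.** A fair coin puts the machine in *timer mode* or *rotor mode*. Two independent geometric clocks $T_1,T_2\in\{1,2,\dots\}$ have mean $H$, and $T=\min\{T_1,T_2\}$.

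- If $T_1\le T_2$, the exit is *early*. Then $Y=1$ with probability $\frac12-\kappa b_T$ in timer mode and $\frac12+\kappa b_T$ in rotor mode.
- If $T_2<T_1$, the exit is *regular*. Then $Y=1$ with probability $\frac12$ plus a *readout*, computed after the update of step $T$.

Both modes keep a bit $y$, initially $0$. To *update the bit* on input $b$, the machine performs a *check* with probability $\rho$. A check replaces $y$ by a fresh coin with mean $q(b)=\frac1\Lambda+(1-\frac2\Lambda)b$.

**The timer.** The bit is updated at every step. An age $\tau$, initially $0$, is then set to $0$ if $y=0$ and to $\min\{\tau+1,H+1\}$ otherwise. The readout is $\frac14\mathbf 1[\tau=H+1]$.

A bit equal to $1$ survives input $b$ with probability

$$1-\rho(1-q(b))=\theta\Big(1+\frac{\beta(b-p)}H\Big),\qquad \theta=1-\rho(1-q(p)),\quad \beta=\frac{\Lambda-2}\theta. \tag{2}$$

Since $q(p)\le\frac12$, we have $\theta^H\le e^{-\Lambda/2}$ and $1\le\beta\le2\Lambda$.

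**The rotor.** By Lemma 8 and (1), there are finitely many $\xi_l\in[0,X]$ and nonzero $\alpha_l\in\mathbb C$ with

$$\mathrm{Re}\sum_l\alpha_l(\mathrm i\xi_l)^j=\beta^j\quad(0\le j<D),\qquad \sum_l|\alpha_l|e^{w\xi_l}|1+\mathrm i\xi_l|\le(1+2\Lambda)e^{\Lambda/4}. \tag{3}$$

At the start, the machine draws $l$ with probability $\omega_l\propto|\alpha_l|e^{w\xi_l}(2\Lambda+\xi_l)$. Put $u_l=-\frac14\theta^H\alpha_le^{w\xi_l}/\omega_l$. Using $2\Lambda+\xi\le3\Lambda|1+\mathrm i\xi|$, we get

$$|u_l|(2\Lambda+\xi_l)\le3\Lambda^2e^{-\Lambda/4}\le\kappa/2. \tag{4}$$

The bit is updated only at steps $t\le T_2-H$. At each later step, a register $\phi\in\mathbb Z_m$, initially $0$, *moves* with probability $\rho_l=m\xi_l/H\le1$. With probability $m^{-2}$, a move makes $\phi$ uniformly random. Otherwise it adds a random increment whose law depends on the input $b$. Lemma 9 chooses these laws so that one step multiplies the expectation of $e^{2\pi\mathrm i\phi/m}$ by

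$$\chi_l(b)=e^{-w\xi_l/H}\Big(1+\frac{\mathrm i\xi_l(b-p)}H\Big). \tag{5}$$

The readout is $y\cdot\mathrm{Re}(u_le^{2\pi\mathrm i\phi/m})$.

The state of the machine before step $t$ is $\tau$ in timer mode, and $(l,\min\{T_2-t+1,H+1\},y,\phi)$ in rotor mode. The clocks are memoryless, so this is a controlled Markov chain on a finite set $\mathcal Z$. The law of $T$ does not depend on the inputs, and all output probabilities lie in $[\frac14,\frac34]$.

**From the machine to an MDP.** Fix $M\ge2$ and a large integer $B$. The actions are $[K]$, and expert $k$ always plays $k$. The states are the *live* states $[K]^M\times(\mathcal Z\times[B])$ and two absorbing states, one for each value of $Y$.

An instance is specified by an index $h\in[M]$ and a permutation $\Sigma$ of $\mathcal Z\times[B]$. When the machine is in state $z$, the MDP is in state $(x,\Sigma(z,j))$, where $x\in[K]^M$ and $j\in[B]$ are fresh and uniform. We call $\Sigma(z,j)$ the *label*. Action $a$ feeds the machine the bit $\mathbf 1[a=x_h]$.

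Live states give no reward. In absorbing state $Y$, action $1$ earns $(1+Y)/2$ and other actions earn $0$. The class is $\Pi=\{\pi_1,\dots,\pi_M\}$, where $\pi_h$ plays $x_h$ in live states and $1$ in absorbing states. A policy that plays $1$ after absorption has return $\mathbb E[\gamma^T(1+Y)/2]$, and this expression is an upper bound for any other policy.

**Intuition.** A gap at a final decision would be visible to a one-step experiment. The timer has no final decision, so input $1$ can be worth a constant at all of its states. Under random inputs, however, the timer rarely pays, and a rotor with small amplitude can cancel all of its correlations of order below $D$.

The bonus $\kappa b_T$ outweighs this small amplitude and makes input $1$ optimal in rotor mode too. The learner cannot see the bonus, because timer mode subtracts it. Finally, a rotor with $m$ positions damps frequency $\xi$ by only $e^{-O(\xi/m)}$. This is weak enough to match $e^{\Omega(m)}$ moments, while occupancy ratios remain $O(m^3)$.

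## 4 Theoretical Analysis

**The lower bound.** The following result holds even if the learner knows the rewards and the experts in full.

**Theorem 1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $K,D,M\ge2$, $H\ge c_1D\log^2D$, and $n\ge1$ be integers with*

$$n\le c_0\min\left\{\Big(\frac{KH}{c_1D\log^2D}\Big)^{D},\ \frac M{H\log K}\right\}.$$

*There is a finite family of MDPs with horizon $H$ and common states, actions $[K]$, rewards, experts, and class $\Pi$ of size $M$, such that:*

1. *Every member satisfies Assumptions 1–3 with $\Delta_{\min}=c_0$ and $C=c_1\log^3D$, and has $L\le C$.*
2. *Every learner that uses $n$ episodes has $\mathbb E[J(\mu^\star)-J(\hat\pi)]\ge c_0$ on some member.*

The proof is in Section B.1. For fixed $K$ and $D$, none of the parameters in the SIO guarantee grows with $H$. Yet the number of episodes can be made to grow as $H^D$ while $\log|\Pi|=O(\log H)$. Since $D$ is arbitrary, no polynomial bound independent of $|\mathcal S|$ is possible.

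**Corollary 1.** *Under Assumptions 1–3, with constant gap and $L\le C$, the worst-case number of episodes needed for expected suboptimality below $c_0$ is at least:*

1. *$(KH)^{\exp(\Omega(C^{1/3}))}$, for all large $C$ and integers $H\ge\exp(C^{1/3})$;*
2. *$K^{\Omega(H/\log^2H)}$, for all large integers $H$ and $C=c_1\log^3H$.*

*In both cases, $|\Pi|$ is at most polynomial in the lower bound.*

**The upper bound.** The next result shows that $C$ must grow for the exponent to grow, and that a doubly exponential dependence is the worst possible.

**Theorem 2.** *Under Assumptions 2 and 3 with $C$ known, and for $\epsilon,\delta\in(0,\frac12)$, there is a learner that uses*

$$(KH)^{\exp(O(C))}\,\frac{\log(1/\epsilon)}{\epsilon^2}\,\log\frac{|\Pi|}{\epsilon\delta}$$

*episodes and outputs $\hat\pi\in\Pi$ with $J(\mu^\star)-J(\hat\pi)\le\epsilon$ with probability at least $1-\delta$.*

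The proof is in Section B.2. The output belongs to $\Pi$, so it needs no experts at deployment.

**Scope of the analysis.** Theorem 1 does not contradict the population guarantee for SIO. It shows that the exact advantages in that guarantee cannot be replaced by polynomially many episodes and a realizable policy class, under any update rule. It also covers resets to the occupancy of a known policy, since an ordinary episode can simulate such a reset.

## 5 Discussion and limitations

**Limitations.** We do not determine the power of $C$, which lies between $1/3$ and $1$. The constants are extreme and have not been optimized. The construction uses discounting and a very large state space. It gives the learner no value class, model class, or ability to return to a chosen state.

**Future work.** A polynomial sample analysis of SIO in large state spaces needs a further assumption. The natural candidate concerns the critic. In our instances, values depend on a machine state that the policy class says nothing about.

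# Supplementary Materials

## A Related Work

**Policy learning with coverage.** Conservative policy iteration (Kakade & Langford, 2002) and policy search by dynamic programming (Bagnell et al., 2003) are efficient with exploratory resets when the class is closed under policy improvement. Krishnamurthy et al. (2025) prove that learning with resets is intractable for agnostic classes, and leave the realizable case open.

The closest work is Li (2026), which gives a lower bound for realizable classes under all-policy concentrability. That condition only asks a reset distribution to dominate every policy. The construction is a finite-horizon combination lock with a bad track and an irrelevant final action, so it satisfies neither Assumption 1 nor Assumption 2. Theorem 2 shows that an exponential bound at constant $C$ is impossible under Assumption 2.

**Borrowed techniques.** Hiding latent states behind random labels follows Sekhari et al. (2021), Jia et al. (2023), and Krishnamurthy et al. (2025). Cancelling a reward signal with a second latent component also appears in the last of these works and in Li (2026).

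Lemma 8 adapts the classical Poisson-integral argument for Bernstein's weighted approximation problem, in which the weight $e^{-|x|}$ is borderline (see Lubinsky, 2007). Using cycles to obtain eigenvalues near the unit circle goes back to Dmitriev & Dynkin (1946). The upper bound combines the Taylor expansion of Tang et al. (2020) with continuation through a conformal map, as in Barvinok (2016).

## B Omitted Proofs

### B.1 The Lower Bound

Lemmas 1–3 verify the assumptions. Lemma 4 shows that random inputs reveal almost nothing, and Lemma 5 extends this to adaptive learners. We repeatedly use $(1-x)^{1/x}\ge\frac14$ for $0<x\le\frac12$.

**Lemma 1 (Concentrability).** *Every instance satisfies Assumption 2 with $C=\max\{\Lambda^24^\Lambda,\Lambda m^3\}$.*

*Proof.* A policy acts on the machine as a randomized adaptive controller, and $(x,j)$ is fresh at each step. It therefore suffices to compare the probability of each machine state after $t$ steps under two controllers, from an arbitrary common initial state. Condition on the clocks, whose law does not depend on the controller. If the machine has halted, each outcome has probability in $[\frac14,\frac34]$, so the ratio is at most $3$.

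In rotor mode, condition also on the times of checks and moves. If no check has occurred, $y$ is fixed. Otherwise each value has probability at least $1/\Lambda$. All checks precede all moves. Given $y$, the register $\phi$ is fixed if no move has occurred, and otherwise takes each value with probability at least $m^{-3}$. The ratio is at most $\Lambda m^3$.

In timer mode, a nonempty event $\{\tau_t=j\}$ prescribes the bits $y_{t'},\dots,y_t$ for some $t'\ge\max\{0,t-H\}$. The prescribed pattern is $0$, or $01\cdots1$, or $1\cdots1$. Conditioning on the earlier check times shows, as above, that the probability of the first symbol varies by a factor of at most $\Lambda$. Given any history, a transition $0\to1$ has probability in $[\rho/\Lambda,\rho]$, and a transition $1\to1$ has probability in $[1-\rho,1]$. The ratio is at most $\Lambda^2(1-\rho)^{-H}\le\Lambda^24^\Lambda$. ∎

**Lemma 2 (Gap).** *In instance $(h,\Sigma)$, the policy $\pi_h$ is optimal and Assumption 1 holds with $\Delta_{\min}=\kappa/8$.*

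*Proof.* It suffices to show that every action other than that of $\pi_h$ has $\pi_h$-advantage at most $-\kappa/8$, since $V^{\pi_h}$ then solves the Bellman optimality equation. This is clear at absorbing states.

From a live state, let $U_b=\mathbb E[\gamma^TY]$ when the first input is $b$ and all later inputs are $1$. A wrong action has advantage $-\frac H2(U_1-U_0)$. We show that $U_1-U_0\ge\kappa/(4H)$. An early exit at the first step contributes $-\gamma\kappa/H$ to this difference in timer mode and $+\gamma\kappa/H$ in rotor mode. Later early exits contribute nothing. It remains to account for the readout.

*Rotor mode.* If the first step updates the bit, changing the input changes the law of $y$ by at most $\rho$ in total variation. The readout then contributes at most $2\gamma|u_l|\Lambda/H$ in absolute value. If the first step updates $\phi$, the discounted expected readout equals $\mathrm{Re}(u'\chi_l(b))$, where $u'$ does not depend on $b$ and $|u'|\le\gamma|u_l|$. Its contribution is at most $\gamma|u_l|\xi_l/H$. By (4), $U_1-U_0\ge\gamma\kappa/(2H)\ge\kappa/(4H)$.

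*Timer mode.* Just after an update that leaves age $\tau$, the discounted expected readout under inputs $1$ is

$$v(\tau)=\frac1{4H}\sum_{j\ge0}\gamma^{3j}\,\mathbb P_\tau(\text{the age after $j$ more updates is }H+1).$$

Couple runs from different ages with the same checks and coins. The order of the ages is preserved, so $v$ is nondecreasing.

Let $j_0=\lfloor H/\Lambda\rfloor$ and $H\le j\le H+j_0$. On input $1$, a check with coin $0$ occurs with probability $1/H$ per step. With probability at least $(1-\rho)^{j_0}\gamma^H\ge4^{-2}$, the first $j_0$ updates contain no check and the first $j$ contain no coin $0$. On this event, the run from age $1$ reaches $H+1$, while the run from age $0$ reaches at most $j-j_0\le H$. Since $\gamma^{3j}\ge4^{-6}$,

$$v(1)-v(0)\ge\frac{j_0+1}{4H}\,4^{-8}\ge\frac{4^{-9}}\Lambda=\frac{8\kappa}\Lambda .$$

Changing the first input from $0$ to $1$ moves probability $\rho(1-2/\Lambda)\ge\Lambda/(2H)$ from age $0$ to a positive age. Discounting and the absence of an early exit each contribute a factor $\gamma$. Hence $U_1-U_0\ge(4\gamma^2-\gamma)\kappa/H\ge\kappa/(2H)$. ∎

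**Lemma 3 (Bounded advantages).** *Every instance has $L\le1+\Lambda+m^2$.*

*Proof.* At absorbing states, advantages are at most $1$ in absolute value. At a live state, fix a stationary policy and couple two runs that differ in the first input. They share the clocks, check times, move times, and uniform re-randomizations, and they stay together once their states agree. All values lie in $[0,H]$.

An early exit at the first step contributes at most $\kappa$ to the difference of values. A check at that step contributes at most $\rho H=\Lambda$. A move occurs with probability $\rho_l$ and leaves runs that differ only in $\phi$. They merge with probability at least $\rho_l/m^2$ at each later step. Until then, early exits contribute at most $\kappa$ per step, and the readout contributes at most $2|u_l|H$ in total. By (4), the contribution of a move is at most

$$\rho_l\big(\kappa m^2/\rho_l+2|u_l|H\big)\le\kappa m^2+\kappa m\le m^2. \qquad ∎$$

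For fixed inputs $b=(b_1,\dots,b_t)$, let $F_t(b)=\mathbb P(Y=1\mid T=t)$. Put $\delta_0=(Dm^2/(KH))^D$.

**Lemma 4 (Low orders cancel).** *If the inputs are independent Bernoulli$(p)$, then for every $t$,*

$$\mathbb E[F_t(b)]=\tfrac12,\qquad \mathbb E\big[(F_t(b)-\tfrac12)^2\big]\le\delta_0/16 .$$

*Proof.* The early-exit terms of the two modes cancel for every input sequence. If $t\le H$, both readouts are zero, so $F_t=\frac12$.

Let $t>H$ and $I=\{t-H+1,\dots,t\}$. In both modes, the readout vanishes unless $y_{t-H}=1$. This event has the same probability in both modes, and that probability depends only on the inputs before $I$. By (2), (5), and the definition of $u_l$,

$$F_t(b)-\tfrac12=\tfrac12\,\mathbb P(T_2<T_1\mid T=t)\;\mathbb P(y_{t-H}=1)\;\Psi(b),$$

$$\Psi(b)=\frac{\theta^H}4\left[\prod_{r\in I}\Big(1+\frac{\beta(b_r-p)}H\Big)-\mathrm{Re}\sum_l\alpha_l\prod_{r\in I}\Big(1+\frac{\mathrm i\xi_l(b_r-p)}H\Big)\right].$$

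Expanding the products gives

$$\Psi=\sum_{S\subseteq I}\psi_{|S|}\prod_{r\in S}\frac{b_r-p}H,\qquad \psi_j=\frac{\theta^H}4\Big(\beta^j-\mathrm{Re}\sum_l\alpha_l(\mathrm i\xi_l)^j\Big).$$

By (3), $\psi_j=0$ for $j<D$. In particular $\mathbb E\Psi=0$, which proves the first claim by independence. Since $\beta\le X$ and $\frac14\theta^H(1+\sum_l|\alpha_l|)\le1$, we also have $|\psi_j|\le X^j$. Orthogonality and $X=Dm/26$ give

$$\mathbb E\Psi^2\le\sum_{j\ge D}\binom Hj\Big(\frac{X^2}{KH^2}\Big)^j\le\sum_{j\ge D}\Big(\frac{eX^2}{DKH}\Big)^j\le\sum_{j\ge D}\Big(\frac{Dm^2}{200KH}\Big)^j\le\frac{\delta_0}{16}. \qquad ∎$$

**Lemma 5 (Adaptive learners).** *Let $J_0=\frac34\mathbb E[\gamma^T]$ and $\bar\delta=2\delta_0+H\log K/M$. For each $n\ge1$ there is a $B$ such that every learner using $n$ episodes satisfies*

$$\mathbb E[J(\hat\pi)]\le J_0+\sqrt{n\bar\delta}$$

*when $h$ and $\Sigma$ are independent and uniform.*

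*Proof.* Extend every episode until absorption, after which there is nothing to learn. Append a test episode that follows $\hat\pi$. Then $\mathbb E[J(\hat\pi)]$ is at most the expectation of $\gamma^T(1+Y)/2$ in the test episode.

*Removing the labels.* Let $\mathbb P_h$ be the experiment with index $h$ in which labels are independent and uniform. Reveal $\Sigma$ only as needed. The real experiment can be coupled with $\mathbb P_h$ until some $j\in[B]$ or some label repeats. The total number of live steps has a law independent of the learner and has a finite second moment. The coupling therefore fails with probability tending to zero as $B\to\infty$, uniformly over learners.

Under $\mathbb P_h$, the learner sees nothing about the machine before absorption except that it is still running. Given the visible history, $Y$ is thus Bernoulli with mean $F_T(b^h)$, where $b^h_t=\mathbf 1[a_t=x_{t,h}]$. All other observations have conditional laws that do not depend on $h$. Let $\mathbb P_0$ be the experiment in which $Y$ is a fair coin instead.

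*Information in one episode.* Put $Z_h=16(F_T(b^h)-\frac12)^2\in[0,1]$. Fix $T=t$ and an action sequence $a\in[K]^t$. Over the randomness of $x_1,\dots,x_t$, the variables $Z_1(a),\dots,Z_M(a)$ are independent. Each has mean at most $\delta_0$ by Lemma 4. Since $e^z\le1+2z$ on $[0,1]$, Jensen's inequality gives

$$\mathbb E\max_a\sum_hZ_h(a)\le\log\sum_a\mathbb E\,e^{\sum_hZ_h(a)}\le t\log K+2M\delta_0 .$$

The maximum covers every adaptive choice of actions. As $\mathbb ET\le H$, each episode satisfies $\frac1M\sum_h\mathbb E_0Z_h\le\bar\delta$.

*Change of measure.* For $|u|\le\frac14$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+u))\le3u^2$. The chain rule and Pinsker's inequality give

$$\frac1M\sum_h\mathrm{TV}(\mathbb P_0,\mathbb P_h)\le\sqrt{\tfrac3{32}(n+1)\bar\delta}\le\tfrac12\sqrt{n\bar\delta}.$$

In the test episode, it follows that $\frac1M\sum_h\mathbb E_h\sqrt{Z_h}\le\sqrt{\bar\delta}+\frac12\sqrt{n\bar\delta}$. Also $\mathbb E_h[\gamma^T(1+Y)/2]\le J_0+\frac18\mathbb E_h\sqrt{Z_h}$. The average is therefore at most $J_0+\frac3{16}\sqrt{n\bar\delta}$. Taking $B$ large absorbs the coupling error. ∎

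*Proof of Theorem 1.* Choose $c_1\ge27$ so large that, for all $D\ge2$, we have $m^2\le c_1\log^2D$ and the bounds in Lemmas 1 and 3 are at most $c_1\log^3D$. Every policy in $\Pi$ is a stitching. Lemmas 1–3 then prove the first part for any $c_0\le\kappa/8$.

Consider the policy that acts uniformly in live states and plays $1$ after absorption. By Lemma 4, its return is $J_0$. The live states have total occupancy $(1-\gamma)/(1-\gamma^3)\ge\frac13$, and this policy errs there with probability at least $\frac12$. The performance difference lemma and Lemma 2 give $J(\mu^\star)-J_0\ge\kappa/48$.

The condition on $n$ implies $n\bar\delta\le3c_0$. By Lemma 5, the average suboptimality over the family is at least $\kappa/48-\sqrt{3c_0}$. This is at least $c_0$ when $c_0$ is small. ∎

*Proof of Corollary 1.* For the first part, take $D=\lfloor\exp((C/c_1)^{1/3})\rfloor$. Then $D\le H^{1/3}$, and $c_1D\log^2D\le\sqrt H$ for large $C$. With $M=\lceil(KH)^{D/2}H\log K\rceil$, Theorem 1 applies to every $n\le c_0(KH)^{D/2}$.

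For the second part, take $D=\lfloor H/(c_1\log^2H)\rfloor$ and $M=\lceil K^DH\log K\rceil$. Theorem 1 applies to every $n\le c_0K^D$. ∎

### B.2 The Upper Bound

For a deterministic policy $\pi$, let $g_\pi(s)=V^\star(s)-Q^\star(s,\pi(s))\ge0$. Its loss is $\ell(\pi)=J(\mu^\star)-J(\pi)=\langle d^\pi,g_\pi\rangle$. Fix deterministic policies $\mu,\pi$, and let $\pi_\lambda=(1-\lambda)\mu+\lambda\pi$ be their statewise mixture.

**Lemma 6 (Analytic loss).** *The rational function $f(\lambda)=J(\mu^\star)-J(\pi_\lambda)$ has no pole within distance $1/(2C)$ of $[0,1]$. On that region, $|f|\le3C(\ell(\mu)+\ell(\pi))$.*

*Proof.* Discard unreachable states. Let $\underline d(s)=\min_\nu d^\nu(s)$ over stationary $\nu$, so that $\underline d\le d^\nu\le C\underline d$. Use the norm $\|g\|=\sum_s\underline d(s)|g(s)|$. Write $P_\nu$ for the state transition matrix of $\nu$, and set

$$W=\gamma(P_\pi-P_\mu),\qquad G_z=(I-\gamma P_\mu-zW)^{-1}.$$

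For $\lambda\in[0,1]$, the resolvent identity gives

$$\langle d^\nu-d^{\pi_\lambda},g\rangle=\langle d^\nu,\gamma(P_\nu-P_{\pi_\lambda})G_\lambda g\rangle .$$

Take $g\ge0$ and put $\eta=WG_\lambda g$, with positive and negative parts $\eta_\pm$. Let $\nu^+$ follow $\pi$ where $\eta>0$ and $\mu$ elsewhere. Let $\nu^-$ do the opposite. Subtracting the two identities yields

$$\langle d^{\nu^+}-d^{\nu^-},g\rangle=\langle d^{\nu^+},(1-\lambda)\eta_++\lambda\eta_-\rangle+\langle d^{\nu^-},\lambda\eta_++(1-\lambda)\eta_-\rangle\ge\|\eta\|.$$

The left side is at most $(C-1)\|g\|$. Applying this to coordinate vectors shows that $\|WG_\lambda\|\le C-1$, also over $\mathbb C$.

For $z=\lambda+u$ with $|u|\le1/(2C)$, the inverse $G_z=G_\lambda(I-uWG_\lambda)^{-1}$ therefore exists, and

$$f(z)=\big\langle d^{\pi_\lambda},(I-uWG_\lambda)^{-1}\big((1-z)g_\mu+zg_\pi\big)\big\rangle .$$

Now use $\|(I-uWG_\lambda)^{-1}\|\le2$, $|z|,|1-z|\le\frac32$, $\|g_\mu\|\le\ell(\mu)$, and $\|g_\pi\|\le\ell(\pi)$. ∎

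**Lemma 7 (A surrogate with relative error).** *Let $J_j$ be the $j$-th Taylor coefficient of $J(\pi_\lambda)$ at $\lambda=0$, and let $N=\lceil2e^{4C}\log(30Ce^{4C})\rceil$. There are weights $w_0,\dots,w_N\in[0,1]$, depending only on $C$, such that*

$$\Big|J(\pi)-\sum_{j\le N}w_jJ_j\Big|\le\tfrac15\big(\ell(\mu)+\ell(\pi)\big).$$

*Proof.* Put $\varphi(\zeta)=-\frac1{4C}\log(1-\zeta)$, $\zeta_0=1-e^{-4C}$, and $r=1-\frac12e^{-4C}$. Then $\varphi(\zeta_0)=1$. On $|\zeta|\le r$, we have

$$-\frac{\log2}{4C}\le\mathrm{Re}\,\varphi\le1+\frac{\log2}{4C},\qquad|\mathrm{Im}\,\varphi|\le\frac\pi{8C}.$$

Thus $\varphi$ maps this disc into the region of Lemma 6.

Truncate the Taylor series of $f\circ\varphi$ after degree $N$ and evaluate it at $\zeta_0$. Since $\zeta_0/r\le r$, Cauchy's estimates bound the error by

$$3C(\ell(\mu)+\ell(\pi))\cdot\frac{r^N}{1-r}\le\tfrac15(\ell(\mu)+\ell(\pi)).$$

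The truncation is a linear combination of the Taylor coefficients of $f$. The weight $w_j$ is the degree-$N$ truncation of $\varphi^j$ evaluated at $\zeta_0$. It lies in $[0,1]$ because $\varphi$ has nonnegative coefficients. Finally, $w_0=1$, so the same error bound holds for $J(\mu^\star)-f$. ∎

*Proof of Theorem 2.* For $\pi\in\Pi$, let $\tilde\pi$ play $\pi(s)$ when some expert suggests it, and $\pi^{(1)}(s)$ otherwise. Draw $\lceil2CH\epsilon^{-1}\log(2|\Pi|/\delta)\rceil$ states from $d^{\pi^{(1)}}$, using one episode each. Discard every $\pi$ that differs from $\tilde\pi$ on a sampled state. The policy $\mu^\star$ survives.

With probability at least $1-\delta/2$, every survivor differs from its modification on $d^{\pi^{(1)}}$-mass at most $\epsilon/(2CH)$. Assumption 2 and the performance difference lemma then give $|J(\pi)-J(\tilde\pi)|\le\epsilon/2$. It suffices to find a modified survivor with loss at most $\epsilon/2$. We may thus take the $K$ experts as the actions, breaking ties by index.

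Given a current policy $\mu$, let $\mathbb E_{\mu,S}$ denote play that is uniform at the times in $S$ and follows $\mu$ otherwise. Expanding the probability of a trajectory in $\lambda$ gives

$$J_j=\sum_{t\ge1}\ \sum_{S\subseteq[t],\,|S|=j}(1-\gamma)\gamma^{t-1}\;\mathbb E_{\mu,S}\Big[R(s_t,a_t)\prod_{r\in S}K\big(\mathbf 1[a_r=\pi(s_r)]-\mathbf 1[a_r=\mu(s_r)]\big)\Big].$$

The weights sum to $\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\binom tj\le H^j$. Sample $(t,S)$ in proportion to its weight. One episode then gives an unbiased estimate of $J_j$, bounded by $(KH)^j$, for all $\pi$ at once.

By Hoeffding's inequality, $O(N^3(KH)^{2N}\epsilon^{-2}\log(N|\Pi|/\delta'))$ episodes estimate all surrogates of Lemma 7 to within $\epsilon/20$, with probability at least $1-\delta'$. Let $\mu'$ maximize the estimate. Comparing it with $\mu^\star$ gives

$$\ell(\mu')\le\tfrac25\ell(\mu)+\tfrac15\ell(\mu')+\tfrac\epsilon{10},\qquad\text{so}\qquad\ell(\mu')\le\tfrac12\ell(\mu)+\tfrac\epsilon8 .$$

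After $\lceil\log_2(4/\epsilon)\rceil$ rounds with fresh data, the loss is at most $\epsilon/2$. Divide the remaining failure probability $\delta/2$ among the rounds, and output the original policy in $\Pi$. The stated bound follows from $N=\exp(O(C))$. ∎

### B.3 Auxiliary Lemmas

**Lemma 8 (Moment matching).** *Let $D\ge1$ be an integer, $w>0$, $\beta\ge1$, and $X=D/w$. There are finitely many $\xi_l\in[0,X]$ and $\alpha_l\in\mathbb C$ such that $\mathrm{Re}\sum_l\alpha_l(\mathrm i\xi_l)^j=\beta^j$ for $0\le j<D$, and*

$$\sum_l|\alpha_l|e^{w\xi_l}|1+\mathrm i\xi_l|\le\Gamma:=(1+\beta)\,e^{w\beta(2+\log(1+X))}.$$

*Proof.* Consider the compact set of vectors $(\mathrm{Re}[\alpha(\mathrm i\xi)^j])_{0\le j<D}$ with $0\le\xi\le X$ and $|\alpha|e^{w\xi}|1+\mathrm i\xi|\le\Gamma$. We must show that its convex hull contains $(\beta^j)_{j<D}$. By separation, it suffices to prove that $|P(\beta)|\le\Gamma$ for every real polynomial $P$ of degree below $D$ satisfying

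$$|P(\mathrm i\xi)|\le e^{w\xi}|1+\mathrm i\xi|\qquad(0\le\xi\le X).$$

The function $|P(\mathrm i\xi)|$ is even. Chebyshev's inequality states that a polynomial of degree at most $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^D$ at real $|x|\ge1$. Since $wX=D$, it gives

$$|P(\mathrm i\xi)|\le(2e\xi/X)^D|1+\mathrm i\xi|\qquad(\xi>X).$$

For any $z_0\in\mathbb C$, the Poisson integral of $\log|\mathrm i\xi-z_0|$ at $\beta$ is at least $\log|\beta-z_0|$, with equality when $\mathrm{Re}\,z_0\le0$. Apply this to each root of $P$ and to $z_0=-1$. We obtain

$$\begin{aligned}
\log\frac{|P(\beta)|}{1+\beta}&\le\frac2\pi\int_0^X\frac{\beta w\xi}{\beta^2+\xi^2}\,d\xi+\frac2\pi\int_X^\infty\frac{\beta D\log(2e\xi/X)}{\xi^2}\,d\xi\\
&=\frac{w\beta}\pi\log\Big(1+\frac{X^2}{\beta^2}\Big)+\frac{2w\beta}\pi(2+\log2)\\
&\le w\beta\big(\log(1+X)+2\big).\qquad ∎
\end{aligned}$$

**Lemma 9 (Noisy rotation).** *With the parameters of Section 3, the increment laws can be chosen so that (5) holds.*

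*Proof.* If $\xi_l=0$, there are no moves and $\chi_l=1$. Otherwise, put $x=\xi_l/H\le1/m$ and $\zeta=1+(\chi_l(b)-1)/(mx)$. Since $wx\le1$, we have $wx/2\le1-e^{-wx}\le wx$. Hence

$$0\le\mathrm{Re}\,\zeta\le1-\frac{13}{m^2},\qquad|\mathrm{Im}\,\zeta|\le\frac1m .$$

It follows that $|\zeta|^2\le1-12/m^2$, and so

$$|\zeta|\le1-\frac6{m^2}\le\Big(1-\frac1{m^2}\Big)\cos\frac\pi m .$$

The convex hull of the $m$-th roots of unity contains the disc of radius $\cos(\pi/m)$. There is therefore a random increment $j\in\mathbb Z_m$ with $\mathbb E\,e^{2\pi\mathrm ij/m}=\zeta/(1-m^{-2})$. Uniform re-randomization contributes zero to the expectation, so one step multiplies it by $1-\rho_l+\rho_l\zeta=\chi_l(b)$. ∎
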